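\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\bin}{\{0,1\}}

\begin{document}

\title{Modulo the Halting sequence, a minimal sufficient semimeasure
can carry any information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is shown that the content of a minimal sufficient statistic can be
prescribed, modulo the Halting sequence $H$, if models are computable
semimeasures or total functions and complexities are not conditioned on the
length. For every long enough string $z$ that is random relative to $H$, there
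is a string $x$ whose minimal sufficient statistics and minimal typical models
are all equivalent to $z$ relative to $H$. This holds within $O(1)$ bits, for
every significance between a constant and half the length of $x$. With an
error logarithmic in the size of the statistic, $z$ need not be random.
The string $x$ is vastly longer than $z$, and this is unavoidable: every
sufficient semimeasure $P$ of an $n$-bit string can be replaced by Halting
information with error $O(\log K(P)+\log b(n))$, where $b$ is an inverse Busy
Beaver function. The term $\log b(n)$ is optimal within a constant factor.
Finally, for sophistication defined with plain complexity, a string can have
two sufficient statistics that are minimal within a constant and independent
relative to $H$.
\\[5pt]
{\sc Keywords:} Kolmogorov complexity -- sufficient statistic -- typical
model -- sophistication -- Halting problem -- total functions
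\end{abstract}

\section{Introduction}

Algorithmic statistics describes a string $x$ in two parts: a model, and a code
for $x$ within that model. The model is a sufficient statistic if the two parts
together are at most $c$ bits longer than a shortest program for $x$. The
number $c$ is called the significance. A sufficient statistic of least
complexity is meant to hold the structure of $x$ and none of its noise. Its
size is known as sophistication \cite{Koppel,AF}, and its content as meaningful
information \cite{Vitanyi}. Models can be finite sets, computable semimeasures
or total computable functions.

Which information can be meaningful in this sense? By results of G\'acs, Tromp
and Vit\'anyi \cite{GTV} and of Vereshchagin and Vit\'anyi \cite{VV}, every
sufficient statistic of an $n$-bit string can be replaced by one that is
equivalent to an initial segment of Chaitin's number $\Omega$. Here complexity,
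significance and equivalence are all measured within $O(\log n)$, and with this
precision the three kinds of models are interchangeable \cite{Vitanyi,ABST}.
The usual conclusion is that meaningful information is only Halting information
\cite{VS,Milovanov}, and this has led to a proposal to change the definition
\cite{Vereshchagin}.

Bauwens \cite{Bauwens}, addressing a question of Vit\'anyi, studied this
equivalence with constant precision. He showed that for constant $c$, a minimal
sufficient statistic can be much longer than the Halting information in $x$,
and he regarded this as a partial answer. His argument does not prescribe the
content of the surplus, and the surplus disappears after a logarithmic increase
of $c$, see \cite[Proposition 3]{msoph}.

In this paper it is shown that for semimeasures and functions, any information
can be meaningful, modulo the Halting sequence $H$. In Theorem \ref{th:main}, a
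long enough string $z$ that is random relative to $H$ is given, and a string
$x$ is constructed. Its minimal sufficient statistics and minimal typical
models are all equivalent to $z$ relative to $H$, within $O(1)$ bits, for every
$c$ between a constant and $n/2$. They contain almost no Halting information.
Moreover, every model $Z$ that shortens $x$ by ten percent determines $z$ with
the help of $H$ and $O(\log K(Z))$ bits. Corollary \ref{cor:any} treats
arbitrary strings $z$, with an error logarithmic in the size of the statistic.

There are three restrictions. First, unlike in \cite{Bauwens}, complexities are
not conditioned on $n$, and a model must be defined on all inputs. Second, the
equivalence is relative to $H$. Corollary \ref{cor:sharp} shows that the oracle
is needed to recover $z$ from all nearly minimal statistics. Third, $n$ is
vastly larger than the length $k$ of $z$, so that the results with precision
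$O(\log n)$ are not contradicted. Theorem \ref{th:upper} shows that this is
unavoidable. For semimeasures, it reduces the dependence of the error on $n$
from $O(\log n)$ to $O(\log b(n))$, where $b$ is an inverse Busy Beaver
function. The constructed strings have $k=\Theta(\log b(n))$, and hence the two
theorems match. Finally, Proposition \ref{prop:two} shows that for the plain
complexity definition of \cite{AF}, the meaningful information of a string need
not be unique, even relative to $H$.

The closest earlier argument is Shen's game for the complexity of majorants
\cite{Shen}. There, a short total program fails against at least one of $2^k$
functions. Here it must fail against almost all of them, and these functions
must also give optimal two-part codes. Waiting for an opponent at the risk of
divergence is familiar from fireworks arguments \cite{RS}, and the weights used
below are in the style of \cite{LW}. Writing a computation time into the input,
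to make a code computable, is the idea behind Solovay functions \cite{BD}.

\section{Definitions and notation}

For background on Kolmogorov complexity see \cite{LV}. The length of a string
$x$ is $l(x)$, and logarithms are binary. Tuples are coded by natural numbers
$\langle\cdot\rangle$, using a computable bijection that increases in each
argument. The notation $f\leq^+g$ means $f\leq g+O(1)$, and $f=^+g$ means that
this holds in both directions. The expression $O(\log j)$ abbreviates
$O(\log(j+2))$.

Let $\Phi$ be an optimal prefix-free machine, and let $\Phi_t$ be its
restriction to $t$ steps and to programs of length at most $t$. They define the
complexities $K(x|y)$ and $K_t(x|y)$. Plain complexity is denoted by $C$, and
$K^H,C^H$ are the complexities with an oracle for the Halting sequence $H$. Let
$x^*$ be the first shortest program for $x$ that halts. It is computable from
$x$ and $K(x)$, and therefore from $x$ and $H$. The following facts are
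standard, and they also hold relative to $H$.
\begin{itemize}
\item Additivity: $K(x,y)=^+K(x)+K(y|x^*)$.
\item Levin's formula: $C(x)=^+K(x|C(x))$.
\item The coding theorem: if a fixed algorithm with input $y$ approximates from
below a function $\nu\geq0$ with $\sum_x\nu(x)\leq1$, then
$K(x|y)\leq^+-\log\nu(x)$.
\item The Kraft--Chaitin lemma: if lengths $l_1,l_2,\dots$ with
$\sum2^{-l_i}\leq1$ are given one by one, then prefix-free codewords of these
lengths can be assigned on-line.
\end{itemize}

Let $\Omega_t=\sum\{2^{-l(p)}:\Phi_t(p)\text{ halts}\}$ and
$\Omega=\lim_t\Omega_t$. Their first $j$ bits are written $\Omega_t^j$ and
$\Omega^j$. Recall that $H$ computes $\Omega$, and that $K(\Omega^j)\geq^+j$.
Let
$$
 b(n)=\max\{j:\Omega^j_n=\Omega^j\},\qquad t_j=\min\{t:b(t)\geq j\}.
$$
The number $t_j$ is computable from $\Omega^j$. The function $b$ is
non-decreasing and unbounded. It serves as the inverse Busy Beaver function.

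\begin{lemma}\label{lem:b}
$b(n)\leq^+K(n)$.
\end{lemma}

\begin{proof}
Let $j=b(n)=K(n)+\Delta$, with $\Delta>0$. From $n^*$ and $\Delta$ one computes
$\Omega^j_n=\Omega^j$. Hence $K(n)+\Delta\leq^+K(n)+2\log\Delta$, and $\Delta$
is bounded.
\end{proof}

\section{Algorithmic sufficient statistics}

\begin{definition}
A {\em model} $Z$, with its {\em code length} $L_Z$, is one of the following.
\begin{itemize}
\item A finite {\em set} $S$, given by a list, with $L_S(x)=\log|S|$ for
$x\in S$ and $L_S(x)=\infty$ otherwise.
\item A {\em semimeasure}: a total computable function $P$ from strings to
non-negative rationals such that $\sum_xP(x)\leq1$, with $L_P(x)=-\log P(x)$.
\item A total computable {\em function} $F$ from strings to strings, with
$L_F(x)=\min\{l(d):F(d)=x\}$. It is {\em prefix-free} if the inputs with a
non-empty output form a prefix-free set.
\end{itemize}
\end{definition}

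Semimeasures and functions are given by an index in a standard numbering,
together with their type. Expressions such as $K(Z)$ and $K^H(z|Z)$ refer to
this index. Minimizing over indices gives the usual complexity of a computable
function, and a statement about all models covers all indices.

\begin{definition}
A model $Z$ is {\em $c$-sufficient} for $x$ if $K(Z)+L_Z(x)\leq K(x)+c$. It is
{\em $c$-typical} for $x$ if $L_Z(x)\leq K(x|Z^*)+c$. Such a model is
{\em minimal} if $K(Z)$ is least among all $c$-sufficient, respectively
$c$-typical, models of its type. Prefix-free functions may be treated as a
separate type. A model {\em compresses} $x$ if $L_Z(x)\leq0.9\,l(x)$.
\end{definition}

Lower bounds will be proved for all models that compress $x$. The first lemma
explains why this suffices.

\begin{lemma}\label{lem:weak}
Let $n=l(x)$ be large, $K(x)\leq n/5$ and $c\leq n/2$. Every $c$-sufficient or
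$c$-typical model for $x$ compresses $x$.
\end{lemma}

\begin{proof}
In both cases $L_Z(x)\leq^+K(x)+c\leq0.7n$.
\end{proof}

\begin{lemma}\label{lem:list}
There is a partial computable function $E(Z,n)$, for $n$ divisible by $10$,
whose values are sets of at most $2^{0.9n+1}$ strings. If $Z$ is a model, then
$E(Z,n)$ is defined, and it is the set of $n$-bit strings that $Z$ compresses.
\end{lemma}

\begin{proof}
For each type of model, this set is found by finitely many evaluations and
satisfies the bound. On an arbitrary index, run the same procedure, and diverge
if the result is too large.
\end{proof}

\section{A minimal sufficient statistic can carry prescribed information}
\label{sec:main}

In the next theorem and its proof, constants may depend on $\delta$.

\begin{theorem}\label{th:main}
For every $\delta$ there is a $c_0$ with the following property. Let
$k\geq c_0$, and let $z\in\bin^k$ satisfy $K^H(z|k)\geq k-\delta$. Then there
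is a string $x$, of some length $n\geq 2^k$ and with $K(x)\leq n/5$, such that:
\begin{enumerate}
\item A semimeasure $P$ and a prefix-free function $F$ are $c_0$-sufficient and
$c_0$-typical for $x$, and $K(P)=^+K(F)=k+O(\log k)$.
\item Every model $Z$ that compresses $x$ satisfies $K(Z)\geq K(P)-c_0$ and
$$
 K^H(z|Z)\leq3\log\big(|K(Z)-K(P)|+2\big)+c_0.
$$
\item Let $c_0\leq c\leq n/2$. Every minimal $c$-sufficient or minimal
$c$-typical semimeasure, function or prefix-free function $Z$ for $x$ satisfies
$K(Z)=^+K(P)$ and
$$
 K^H(z|Z)\leq c_0,\qquad K^H(Z|z)\leq c_0.
$$
\end{enumerate}
\end{theorem}

In item 3, the Halting information $K(Z)-K^H(Z)$ is therefore only $O(\log k)$.

\begin{corollary}\label{cor:any}
There is a $c_0$ such that for every string $y$ with $k=C^H(y)\geq c_0$, there
is a string $x$ of length at least $2^k$ with the following property. For
$c_0\leq c\leq l(x)/2$, minimal $c$-sufficient semimeasures and functions for
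$x$ exist, and each such model $Z$ satisfies
$$
 K(Z)=k+O(\log k),\qquad K^H(y|Z)=O(1),\qquad K^H(Z|y)=O(\log k).
$$
\end{corollary}

\begin{proof}
Let $z$ be the first plain program of length $k$ that outputs $y$ with oracle
$H$. Then $K^H(y|z)=O(1)$ and $K^H(z|y)=O(\log k)$. By Levin's formula,
$K^H(z|k)\geq^+K^H(y|k)=^+k$. Thus Theorem \ref{th:main} applies with an
absolute constant $\delta$.
\end{proof}

The idea of the proof of Theorem \ref{th:main} is as follows. Every $k$-bit
string owns two programs. At certain lengths, one of them waits until many
other models have revealed which strings they compress, and then selects
strings that these models miss. In the end one of the two programs waits
forever, and the other is total. Another model can catch the selected strings
only by answering later, and then it risks never answering. This risk is
measured by weights. Each catch doubles the weight of a model, and this is paid
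for, up to a small error, by the weight of programs that turn out not to be
total. Hence a total model with an $\ell$-bit description catches at most
$\ell+1$ of the $2^k$ owners, and with $H$ it can list them.

A second mechanism makes the two-part code optimal within a constant. The
selection is renewed whenever its length becomes too easy to describe, and the
probabilities are chosen so that these short descriptions pay for the renewals.
The proof is given after Lemmas \ref{lem:a}--\ref{lem:models}. The first of
them chooses a parameter that removes logarithmic error terms.

\begin{lemma}\label{lem:a}
Let $z$ be as in the theorem, let $m$ be least such that $m-K(m)\geq k$, and
let $a=\langle m^*,k\rangle$. Then $a$ is computable from $k$ and $H$, and
$$
 m-K(m)=^+k,\qquad K(a,z)=^+m.
$$
For every $Z$, with $\Delta=K(Z)-m$, one has
$K(Z|a)\leq^+k+\Delta+2\log(|\Delta|+2)$.
\end{lemma}

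\begin{proof}
The first claim is clear. The first equation follows from the minimality of $m$
and from $K(m)=^+K(m-1)$. Hence $m^*$ gives $k$ with $O(1)$ extra bits, and
$K(a)=^+K(m)$. Since
$$
 k\geq^+K(z|a^*)\geq^+K^H(z|k)\geq^+k,
$$
additivity gives $K(a,z)=^+K(m)+k=^+m$. Finally, $Z^*$ and $\Delta$ determine
both $Z$ and $m$. Therefore
$$
 K(Z|a)\leq^+K(Z|m^*)=^+K(Z,m)-K(m)\leq^+m+\Delta+K(\Delta)-K(m),
$$
which implies the last claim.
\end{proof}

\subsection*{The construction}

The construction is an algorithm with input $a$. It does not use $z$. Let
$N=2^k$. The $k$-bit strings are identified with the numbers $0,\dots,N-1$ and
are called {\em tasks}. Let $\lambda_i=(i+1)(2N+1)$.

A {\em rival} is a program $q$ with $l(q)\leq N$ for which $\Phi(q|a)$ halts.
There are at most $2^N$ rivals. Let $E_q(h)=E(\Phi(q|a),h)$. Let $A_s(h)$ be
the set of rivals for which the whole computation of $E_q(h)$ ends within $s$
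steps, and let $A(h)=\bigcup_sA_s(h)$.

The stages are numbered $s=N^3,N^3+1,\dots$. Each task $i$ has one {\em open
length} $h_i$. A length opened by task $i$ at stage $s$ is always equal to
$10\langle a,i,s\rangle$, and hence is at least $10N^3$. A {\em move of task
$i$ with counter $r$} at stage $s$ consists of three steps.
\begin{enumerate}
\item The length $h=h_i$ is {\em closed}. It receives the {\em mass}
$\mu_h=2^{r-\lambda_i}$, and the set $S_h$ of the first $2^{h/10}$ strings of
length $h$ that lie in no $E_q(h)$ with $q\in A_s(h)$.
\item The task records $n_i:=h$, $W_i:=A_s(h)$ and $r_i:=r$.
\item The task opens a new length $h_i$.
\end{enumerate}
The set $S_h$ exists, because at most $2^N2^{0.9h+1}\leq2^{h-1}$ strings are
excluded.

At the first stage every task opens a length. At the second stage every task
moves with counter $0$. At each later stage $s$, let $V_i=A_s(h_i)$, and define
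weights on the rivals by $w_0(q)=2^{-l(q)}$ and
$$
 w_{i+1}(q)=\begin{cases}
  0 & \text{if } q\notin V_i,\\
  w_i(q) & \text{if } q\in V_i\cap W_i,\\
  2w_i(q) & \text{if } q\in V_i\setminus W_i.
 \end{cases}
$$
The weight of a set is the sum of the weights of its elements. Task $i$
{\em can improve} if
$$
 w_i(V_i)\geq w_i(W_i)+1/N,
$$
and it is {\em exposed} if
$$
 K_s(n_i|a,i)\leq-\log\mu_{n_i}-2.
$$
Both conditions are decidable. If some task can improve or is exposed, then the
least such task $i$ {\em acts}. It moves with counter $0$ if it is exposed, and
with counter $r_i+1$ otherwise. At the same stage, all tasks above $i$ move
with counter $0$. If no task acts, nothing changes.

\begin{lemma}\label{lem:weight}
At a stage where no task below $i$ can improve, the total weight under $w_i$ is
at most $1+i/N$. This holds for $0\leq i\leq N$.
\end{lemma}

\begin{proof}
The total of $w_0$ is at most $1$, because the rivals form a prefix-free set.
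If task $j$ cannot improve, then
$w_j(V_j\setminus W_j)<w_j(W_j\setminus V_j)+1/N$. The total of $w_{j+1}$ is
then
$$
 w_j(V_j)+w_j(V_j\setminus W_j)<w_j(V_j\cup W_j)+1/N.
$$
The lemma follows by induction.
\end{proof}

\begin{lemma}\label{lem:finite}
The masses of the lengths closed by task $i$ sum to at most $1$. In particular,
task $i$ makes at most $2^{\lambda_i}$ moves.
\end{lemma}

\begin{proof}
The second claim follows from the first, since every mass is at least
$2^{-\lambda_i}$. Divide the moves of task $i$ into {\em runs}, starting a new
run at each move with counter $0$. The counters in a run are $0,1,2,\dots$.

First it is shown that all counters are below $2N$. Whenever a task below $i$
moves, task $i$ starts a new run. Hence, during the stages that follow the
first move of a run, and up to any later move of that run, $h_j$ and $W_j$ are
fixed for all $j<i$. The sets $V_j$ can only grow, and so $w_i$ can only
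increase. Each move with a positive counter raises $w_i(W_i)$ by at least
$1/N$. After a move with counter $r>0$, one therefore has $w_i(W_i)\geq r/N$.
At that stage no task below $i$ can improve, and Lemma \ref{lem:weight} gives
$r/N\leq1+i/N<2$.

The masses in a run double at each move. Thus the total mass of a run is less
than twice its last mass, and less than $2^{2N-\lambda_i}$.

Consider the runs that end because task $i$ acts while exposed. The last length
$h$ closed in such a run satisfies $\mu_h\leq\frac14 2^{-K(h|a,i)}$. These
lengths are distinct, so these runs have total mass at most $1/2$.

Every other run is either the final one, or ends at a move of task $i-1$ other
than its first move. By induction on $i$, there are at most
$2^{\lambda_{i-1}}$ such runs. This is also true for $i=0$, where
$\lambda_{-1}=0$. Their total mass is at most
$2^{\lambda_{i-1}+2N-\lambda_i}=1/2$.
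\end{proof}

So there are only finitely many moves. From now on, $h_i,n_i,W_i$ denote the
final values. Let
$$
 V=\bigcap_{i<N}A(h_i),\qquad B(q)=\{i<N:q\notin W_i\}.
$$
All these objects are computable from $a$ and $H$. At all late stages
$V_i=A(h_i)$, and no task is exposed or can improve. For $q\in V$ one then has
$w_N(q)=2^{|B(q)|-l(q)}$. With Lemma \ref{lem:weight}, this gives
\begin{align}
 K(n_i|a,i)&>-\log\mu_{n_i}-2\quad\text{for all } i, \label{eq:hard}\\
 \sum_{q\in V}2^{|B(q)|-l(q)}&\leq2. \label{eq:budget}
\end{align}

\begin{lemma}\label{lem:models}
Let $n=n_z$. From $a$, $z$ and one more bit, one can compute indices of a
semimeasure $P$ and a prefix-free function $F$ such that for all $y\in S_n$,
$$
 L_P(y)=L_F(y)=-\log\mu_n+n/10.
$$
\end{lemma}

\begin{proof}
Colour the lengths opened by task $z$ alternately with $0$ and $1$. The extra
bit is the colour of $n$. Let $D$ be the set of lengths of this colour. It is
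decidable, because a length encodes the only stage at which it can be opened.
The only length of task $z$ that is never closed is $h_z$. It directly follows
$n$, and so it has the other colour. Hence for every $h\in D$, the values
$\mu_h$ and $S_h$ can be found by running the construction until $h$ is closed.

Let $P(y)=\mu_h2^{-h/10}$ if $h=l(y)\in D$ and $y\in S_h$, and let $P(y)=0$
otherwise. This function is total, and by Lemma \ref{lem:finite} it is a
semimeasure.

By the Kraft--Chaitin lemma, assign to the lengths $h\in D$, in increasing
order, prefix-free codewords $u_h$ of length $-\log\mu_h$. For
$v\in\bin^{h/10}$, let $F(u_hv)$ be the element of $S_h$ with number $v$. On
all other inputs $F$ outputs the empty string. To evaluate $F(d)$, only the
lengths $h\in D$ with $h\leq10\,l(d)$ are needed. Hence $F$ is total.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $n=n_z$, and let $P,F$ be given by Lemma \ref{lem:models}. By counting,
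there is an $x\in S_n$ with $K(x|\langle a,z,n\rangle^*)\geq n/10$.

\medskip
{\em Sufficiency.} By Lemma \ref{lem:a}, both $K(P)$ and $K(F)$ are at most
$m+O(1)$, and $m=k+O(\log k)$. Thus $K(x)\leq^+m+\lambda_z+n/10$. Since
$\lambda_z=O(N^2)$ and $n\geq10N^3$, it follows for large $k$ that
$K(x)\leq n/5$, and that $P$ and $F$ compress $x$.

The string $x$ determines $n$, and $n$ determines $a$ and $z$. By additivity,
$$
 K(x)=^+K(a,z)+K(n|\langle a,z\rangle^*)+K(x|\langle a,z,n\rangle^*).
$$
The first term is $m+O(1)$. As $a$ determines $m$, the program
$\langle a,z\rangle^*$ can be computed from $a$, $z$ and $O(1)$ bits. By
\eqref{eq:hard}, the second term is therefore at least $-\log\mu_n-O(1)$. Hence
$$
 K(x)\geq^+m-\log\mu_n+n/10\geq^+K(P)+L_P(x).
$$
So $P$ is $O(1)$-sufficient. It is also $O(1)$-typical, because
$K(x)\leq^+K(P)+K(x|P^*)$. The same holds for $F$.

\medskip
{\em Models that compress $x$.} For each task $i$, let
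$$
 \nu(i)=\frac12\sum\Big\{\frac{2^{|B(q)|-l(q)}}{|B(q)|}\;:\;
 q\in V,\ i\in B(q)\Big\}.
$$
By \eqref{eq:budget}, $\sum_i\nu(i)\leq1$. The function $\nu$ is computable
from $a$ and $H$, so the coding theorem gives
\begin{equation}\label{eq:nu}
 -\log\nu(z)\geq^+K^H(z|a)\geq^+K^H(z|k)\geq^+k.
\end{equation}

Let $Z$ be a model that compresses $x$, and let $\Delta=K(Z)-m$. It is claimed
that
\begin{equation}\label{eq:claim}
 \Delta\geq^+0,\qquad K^H(z|Z)\leq^+3\log(|\Delta|+2).
\end{equation}
Let $q$ be the lexicographically first shortest program for $Z$ given $a$. If
$l(q)>N$, then $\Delta\geq N/2$ for large $k$, and \eqref{eq:claim} follows
from $K(z)\leq^+2k$.

Otherwise $q$ is a rival. Since $Z$ is a model, $E_q(h_i)$ is defined for all
$i$, and so $q\in V$. Since $x\in S_n\cap E_q(n)$, the definition of $S_n$
shows that $q\notin W_z$. Thus $z\in B(q)$. Let $\beta=|B(q)|\geq1$. The term
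of $q$ in $\nu(z)$, together with \eqref{eq:nu}, gives
$k\leq^+l(q)-\beta+\log\beta$. By Lemma \ref{lem:a},
$$
 \beta/2\leq^+l(q)-k\leq^+\Delta+2\log(|\Delta|+2).
$$
Consequently $\Delta\geq^+0$ and $\beta=O(|\Delta|+2)$.

From $Z$, $\Delta$ and $H$ one computes $m$ and $m^*$. With $O(1)$ more bits
one obtains $k$, and then $a$, $q$ and $B(q)$. Another $\lceil\log\beta\rceil$
bits select $z$ in $B(q)$. Hence
$K^H(z|Z)\leq^+2\log(|\Delta|+2)+\log\beta$, and \eqref{eq:claim} is proved.

Applied to $P$ and $F$, the claim shows that $K(P)=^+K(F)=^+m$. Items 1 and 2
follow.

\medskip
{\em Minimal models.} Let $Z$ be as in item 3. By comparison with $P$ or $F$,
one has $K(Z)\leq^+m$. By Lemma \ref{lem:weak}, $Z$ compresses $x$. So
\eqref{eq:claim} gives $\Delta=O(1)$ and $K^H(z|Z)=O(1)$.

The program $q$ above now satisfies $l(q)\leq k+O(1)$, $q\in V$ and
$z\in B(q)$. Every program with these three properties contributes at least
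$2^{-k-O(1)}$ to $\nu(z)$. By \eqref{eq:nu} there are only $O(1)$ of them, and
they can be listed from $z$ and $H$. Hence $K^H(Z|z)=O(1)$. None of these
constants depends on $c$, and $c_0$ can be chosen above all of them.
\end{proof}

In this construction the length of $x$ determines $z$. A short partial program
could therefore read $z$ from its input and wait for $S_n$. But such a program
diverges at the lengths that are never closed. A model needs $z$ in order to
know where it is safe to wait. This is why the argument does not apply to
finite sets, or to complexities conditioned on the length.

\section{How much non-Halting information is needed}

The next theorem shows that the data in Theorem \ref{th:main} must be very
long. The closest earlier bound is in \cite[Propositions 2 and 3]{msoph}, where
an inverse Busy Beaver term appears without the logarithm.

\begin{theorem}\label{th:upper}
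Let $P$ be a $c$-sufficient semimeasure for an $n$-bit string $x$. For some
$\varepsilon=O(\log K(P)+\log b(n))$, there is a $(c+\varepsilon)$-sufficient
semimeasure $Q$ for $x$ with
$$
 K(Q)\leq K(P)+\varepsilon,\qquad K^H(Q)\leq\varepsilon.
$$
\end{theorem}

The proof starts from the standard models of \cite{GTV,VV}, which are computed
from initial segments of $\Omega$. The first $b(n)$ bits of this segment are
then removed from the model by the following lemma.

\begin{lemma}\label{lem:remove}
Let $P$ be a semimeasure, and let $\pi$ be an algorithm that maps $\Omega^j$ to
$P$. There is a semimeasure $Q$ with $K(Q|\pi)=O(\log j)$ such that for all $x$
with $b(l(x))\geq j$,
$$
 L_Q(x)\leq L_P(x)+K(P)-K(P|\Omega^j)+O(\log j).
$$
\end{lemma}

\begin{proof}
For $v\in\bin^j$, let $Y_v=\{y:\Omega^j_{l(y)}=v\}$. These sets partition the
strings. The numbers $P(Y_v)$ can be approximated from below, given $P$ and
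$j$. By the coding theorem, $P(Y_{\Omega^j})\leq2^{-r}$ for an integer
$r=^+K(\Omega^j|P,j)$.

On input $y\in Y_v$, the algorithm for $Q$ runs two processes in parallel, and
returns the result of the one that ends first.
\begin{itemize}
\item Search for a $t>l(y)$ with $\Omega_t^j\neq v$, and return $0$.
\item Interpret $\pi(v)$ as the index of a function $P_v$ with non-negative
rational values. Add up $P_v(y')$ over all $y'\in Y_v$ up to and including $y$,
in length-lexicographic order. Return $2^{r-j}P_v(y)$ if the sum is at most
$2^{-r}$, and $0$ otherwise.
\end{itemize}
The first process ends if $v\neq\Omega^j$, and the second ends if $v=\Omega^j$.
Hence $Q$ is total. Also $Q(Y_v)\leq2^{-j}$ for all $v$, so $Q$ is a
semimeasure. It is determined by $\pi$, $j$ and $r$, and $|r|=O(j+1)$. This
gives the bound on $K(Q|\pi)$.

If $b(l(x))\geq j$, then $x\in Y_{\Omega^j}$ and $L_Q(x)=L_P(x)+j-r$. By
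additivity, and because $K(\Omega^j)$ can be specified with $O(\log j)$ bits,
$$
 j+K(P|\Omega^j)\leq K(P,\Omega^j)+O(\log j)\leq K(P)+r+O(\log j).
$$
This is the required bound on $j-r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $j=b(n)$ and $\eta=\log(K(P)+j+2)$. There is an absolute constant $c_1$
such that $K(y)\leq K(P)+L_P(y)+c_1$ for all $y$. Let $T$ be the least time
such that this inequality holds with $K_T(y)$ in place of $K(y)$, for all $y$
with $P(y)>0$ and $l(y)\leq t_{j+1}$. The string $x$ is among them, so it has a
program $p_0$ that halts by time $T$ and satisfies $l(p_0)\leq K(x)+c+c_1$.

The number $T$ is computable from $P^*$ and $\Omega^{j+1}$. Let $i=b(T)+1$. By
Lemma \ref{lem:b},
$$
 i\leq K(P)+j+O(\eta),
$$
and by definition of $b$ one has $\Omega_T<0.\Omega^i$.

Assign to the halting programs $p$, in order of halting, consecutive intervals
$J_p$ of length $2^{-l(p)}$, starting at $0$. Then
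$J_{p_0}\subseteq[0,0.\Omega^i)$. This last interval is the union of the
intervals $I_e=[0.\Omega^e-2^{-e},\,0.\Omega^e)$, over those $e\leq i$ for
which the $e$-th bit of $\Omega$ is $1$. For one such $e$,
$|J_{p_0}\cap I_e|\geq2^{-l(p_0)}/i$. Let
$$
 R(y)=2^e\sum\{|J_p\cap I_e|:\Phi(p)=y\}.
$$
The interval $I_e$ is covered by time $t_e$, so $R$ is a semimeasure that can
be computed from $\Omega^e$. Take an index for $R$ in which $\Omega^e$ is
written explicitly. Then $K(R)\leq e+O(\eta)$ and
$L_R(x)\leq l(p_0)-e+\log i$. Thus $R$ is $(c+O(\eta))$-sufficient.

Let $g=\max\{e-j,0\}$, so that $g\leq K(P)+O(\eta)$. From
$e\leq^+K(\Omega^e)\leq^+K(\Omega^j)+K(R|\Omega^j)$ it follows that
$K(R|\Omega^j)\geq g-O(\eta)$. An algorithm $\pi$ that maps $\Omega^j$ to $R$
is determined by $e$ and the $g$ bits of $\Omega$ after position $j$. Lemma
\ref{lem:remove}, applied to $R$ and $\pi$, gives a semimeasure $Q$ with
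$K(Q)\leq g+O(\eta)$ and $K^H(Q)=O(\eta)$. Finally,
$$
 K(Q)+L_Q(x)\leq g+L_R(x)+K(R)-g+O(\eta)\leq K(x)+c+O(\eta). \qedhere
$$
\end{proof}

\begin{corollary}\label{cor:sharp}
Fix $\delta$, let $k$ be large, and let $z,x,n,P$ be as in the proof of Theorem
\ref{th:main}.
\begin{enumerate}
\item One has $\log b(n)=\Theta(k)$, and the conclusion of Theorem
\ref{th:upper} for $c=c_0$ requires $\varepsilon\geq k-O(\log k)$. Thus the
term $\log b(n)$ is optimal within a constant factor.
\item There is an $O(\log k)$-sufficient semimeasure $Q$ for $x$ with
$K(Q)\leq K(P)+O(\log k)$ and $K(z|Q)\geq k-O(\log k)$. Thus for this $x$ the
oracle cannot be omitted from item 2 of Theorem \ref{th:main}.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that $Q$ satisfies the conclusion of Theorem \ref{th:upper} with
$\varepsilon\leq k$. By Lemma \ref{lem:weak} it compresses $x$, and item 2 of
Theorem \ref{th:main} gives
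$$
 k\leq^+K^H(z)\leq^+K^H(Q)+K^H(z|Q)\leq\varepsilon+O(\log k).
$$
So $\varepsilon\geq k-O(\log k)$ in any case, and Theorem \ref{th:upper}
implies $k=O(\log b(n))$. This part of the argument applies to every $x$ that
satisfies Theorem \ref{th:main}. Conversely, the constructed $n$ is computable
from $a$, $z$ and its position among the lengths closed by task $z$. This
position is at most $2^{\lambda_z}$. Hence $b(n)\leq^+K(n)=O(N^2)$, and
$\log b(n)\leq^+2k$.

For the second claim, note that $b(n)\geq k$ by the first. Let
$z'=z\oplus\Omega^k$ be the bitwise sum. An algorithm that maps $\Omega^k$ to
$P$ is determined by $z'$, $a$ and one bit, and $K(a)=O(\log k)$. Moreover,
$K(P|\Omega^k)\geq^+K^H(z|k)\geq^+k$. Lemma \ref{lem:remove} therefore gives a
semimeasure $Q$ with $K(Q|z')=O(\log k)$ and $L_Q(x)\leq L_P(x)+O(\log k)$. It
has complexity at most $k+O(\log k)$, and is $O(\log k)$-sufficient. Finally,
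$$
 K(z')+K(z|z')\geq^+K(\Omega^k,z)\geq^+k+K^H(z|k)\geq^+2k.
$$
Hence $K(z|Q)\geq K(z|z')-O(\log k)\geq k-O(\log k)$.
\end{proof}

\section{Two independent minimal sufficient statistics}

Antunes and Fortnow \cite{AF} define sophistication with plain complexity. Let
$U(p,d)$ be a plain machine that simulates every other machine when a fixed
prefix is added to $p$. Call $p$ a {\em $c$-sufficient program} for $x$ if
$U(p,\cdot)$ is total, and $U(p,d)=x$ for some $d$ with
$l(p)+l(d)\leq C(x)+c$. The sophistication of $x$ is the least length of such a
program.

Theorem \ref{th:main} does not give constant significance in this sense,
because $C(x)$ can be smaller than $K(x)$. The next proposition shows that here
too a minimal statistic can be random relative to $H$. It also shows that the
size of the meaningful information can be well defined while its content is
not.

\begin{proposition}\label{prop:two}
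There is a $c_0$ such that for every $k\geq c_0$, some string $x$ of length
$n\geq2^k$ has the following properties. No program shorter than $k$ is
$(n/2)$-sufficient for $x$. There are two $c_0$-sufficient programs $p_1,p_2$
for $x$, each of length at most $k+c_0$, with $K^H(p_1,p_2|k)\geq2k-c_0$.
\end{proposition}

\begin{proof}
Let $N=2^k$. The rivals are now the $N-1$ programs $q$ shorter than $k$, with
$E_q(h)=E(U(q,\cdot),h)$. The sets $A_s(h)$ and $A(h)$, and the set $S_h$ of a
closed length, are defined as in Section \ref{sec:main}.

At stage $N^3$, open the length $10N^3$. At each later stage $s$, let $h$ be
the open length. If $A_s(h)$ is not included in any set recorded before, then
record it, close $h$, and open $10s$. The recorded sets are distinct, so the
opened lengths form a finite sequence $n_1<\dots<n_\ell$ with $\ell\leq2^N$.
The last length is never closed. Hence $A(n_\ell)$ is included in the set
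recorded for some $n_r$ with $r<\ell$. Let $n=n_r$. All total rivals belong to
$A(n_\ell)$, and so none of them compresses an element of $S_n$.

Choose greedily $2^N$ functions $\tau_1,\tau_2,\dots$ from $\bin^{k+3}$ to
$\bin$, any two of which differ on at least a quarter of the arguments. This is
possible because a Hamming ball of radius $2N$ in $\bin^{8N}$ has at most
$2^{7N}$ elements.

For $u\in\bin^{k+3}$, a bit $\sigma$ and $e\in\{1,2\}$, define a program
$p(u,\sigma,e)$ as follows. On input $d$, let $h=10(l(u)+l(d))$. Run the
construction up to stage $h/10$, to decide whether $h=n_i$ for some $i$. If so,
and if $\tau_i(u)=\sigma$, wait until $h$ is closed. Then output the element of
$S_h$ with number $ud$ if $e=1$, and with number $du$ if $e=2$. In all other
cases, output the empty string. This program has length $k+O(1)$, since $k$ is
obtained from $l(u)$, and $u$ can be read from it. It is total if
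$\sigma\neq\tau_\ell(u)$.

Let $G=\{u:\tau_r(u)\neq\tau_\ell(u)\}$. Choose $x\in S_n$ uniformly at random,
and write its number as $u_1vu_2$ with $l(u_1)=l(u_2)=k+3$. With probability at
least $1/16$, both $u_1$ and $u_2$ lie in $G$. Each of the events
$K^H(u_1,u_2|k)<2k$ and $C(x)<n/10-6$ has probability below $1/64$. Fix an $x$
with $u_1,u_2\in G$ for which neither event occurs.

The programs $p_e=p(u_e,\tau_r(u_e),e)$ are total, and
$K^H(p_1,p_2|k)\geq^+2k$. Each gives a two-part description of $x$ of length
$n/10+O(1)\leq^+C(x)$, and so is $O(1)$-sufficient. Finally, $C(x)\leq n/5$ for
large $k$. Every $(n/2)$-sufficient program therefore compresses $x$, and
cannot be a rival.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABST}
L.~Antunes, B.~Bauwens, A.~Souto, and A.~Teixeira.
\newblock Sophistication vs logical depth.
\newblock {\em Theory of Computing Systems}, 60(2):280--298, 2017.

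\bibitem{AF}
L.~Antunes and L.~Fortnow.
\newblock Sophistication revisited.
\newblock {\em Theory of Computing Systems}, 45(1):150--161, 2009.

\bibitem{Bauwens}
B.~Bauwens.
\newblock On the equivalence between minimal sufficient statistics, minimal
typical models and initial segments of the Halting sequence.
\newblock arXiv:0911.4521, 2009.

\bibitem{msoph}
B.~Bauwens.
\newblock $m$-sophistication.
\newblock arXiv:1001.4687, 2010.

\bibitem{BD}
L.~Bienvenu and R.~Downey.
\newblock Kolmogorov complexity and Solovay functions.
\newblock In {\em Proceedings of STACS}, 2009.

\bibitem{GTV}
P.~G\'acs, J.~Tromp, and P.M.B. Vit\'anyi.
\newblock Algorithmic statistics.
\newblock {\em IEEE Transactions on Information Theory}, 47(6):2443--2463, 2001.

\bibitem{Koppel}
M.~Koppel.
\newblock Structure.
\newblock In R.~Herken, editor, {\em The Universal Turing Machine: A
Half-Century Survey}, pages 435--452. Oxford University Press, 1988.

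\bibitem{LV}
M.~Li and P.M.B. Vit\'anyi.
\newblock {\em An Introduction to Kolmogorov Complexity and Its Applications}.
\newblock Springer, third edition, 2008.

\bibitem{LW}
N.~Littlestone and M.K. Warmuth.
\newblock The weighted majority algorithm.
\newblock {\em Information and Computation}, 108(2):212--261, 1994.

\bibitem{Milovanov}
A.~Milovanov.
\newblock Algorithmic statistics: normal objects and universal models.
\newblock arXiv:1512.04510, 2015.

\bibitem{RS}
A.~Rumyantsev and A.~Shen.
\newblock Probabilistic constructions of computable objects and a computable
version of Lov\'asz local lemma.
\newblock {\em Fundamenta Informaticae}, 132(1):1--14, 2014.

\bibitem{Shen}
A.~Shen.
\newblock Complexity of majorants.
\newblock arXiv:2004.02844, 2020.

\bibitem{Vereshchagin}
N.K. Vereshchagin.
\newblock Algorithmic minimal sufficient statistics: a new approach.
\newblock {\em Theory of Computing Systems}, 58(3):463--481, 2016.

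\bibitem{VS}
N.K. Vereshchagin and A.~Shen.
\newblock Algorithmic statistics: forty years later.
\newblock arXiv:1607.08077, 2016.

\bibitem{VV}
N.K. Vereshchagin and P.M.B. Vit\'anyi.
\newblock Kolmogorov's structure functions and model selection.
\newblock {\em IEEE Transactions on Information Theory}, 50(12):3265--3290, 2004.

\bibitem{Vitanyi}
P.M.B. Vit\'anyi.
\newblock Meaningful information.
\newblock {\em IEEE Transactions on Information Theory}, 52(10):4617--4626, 2006.

\end{thebibliography}

\end{document}
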